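\documentclass[numbers]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Field}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Data}{\mathcal{M}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\begin{frontmatter}

\title{Robust Correction of Legacy AI Systems and Distribution-Free Separation Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An error of a legacy Artificial Intelligence (AI) system can be repaired by a small external network that fires on the erroneous state and is silent on the correct ones. Stochastic separation theorems justify this for regular high-dimensional distributions. We determine what remains true when neither the distribution nor the dimension is restricted, and the network has to fire on the whole ball of radius $r$ around the error. Take any $M$ points in the unit ball of a Hilbert space, at mutual distances at least $\delta$. An individual point may need a number of neurons proportional to $M$. We prove that for fixed $r<\delta/\sqrt2$ the average point needs only $\exp(O(\sqrt{\ln M\,\ln\ln M}))=M^{o(1)}$ neurons. Neurons with orthonormal weights that achieve this are produced by an explicit rule in one pass through the data, in any order. The threshold $\delta/\sqrt2$ is sharp: above it, every point may need order $M$ neurons. The power $1/2$ of $\ln M$ is sharp too: for fixed $r<\delta\le1/2$, half of the points may need $\exp(\Omega(\sqrt{\ln M}))$ neurons, whatever the architecture. A stochastic separation theorem for arbitrary dependent samples follows.
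\end{abstract}

\end{frontmatter}

\section{Introduction}

A deployed AI system makes mistakes, and retraining it after each of them is seldom affordable. Gorban, Burton, Romanenko and Tyukin \cite{GBRT} proposed to leave such a {\it legacy} system untouched and to attach a {\it corrector}, a few neurons that recognise the state in which the mistake occurred. Their justification is a {\it stochastic separation theorem}. In an exponentially large sample from the uniform distribution in a high-dimensional ball, each point can, with high probability, be cut off from the others by an explicit hyperplane. Convex position of such samples had been studied earlier in \cite{BF}.

For one neuron the theory is now well developed. It covers product distributions \cite{GT17}, distributions with bounded density \cite{GGGMT}, strongly log-concave distributions and their mixtures \cite{GGT21}, and models of clustered data \cite{GGMST}. Recently, linear separability of exponentially many points was established for all log-concave distributions, and was characterised in general through half-space depth \cite{GGMT26}. Some hypothesis on the distribution is unavoidable here, because one neuron can isolate only an extreme point of the data.

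For several neurons much less is known, and a general theory of separation by small networks is one of the problems posed at the end of \cite{GBRT}. Two observations in that paper indicate what such a theory should address. First, any point of any finite set can be isolated by two neurons, but their weights may be almost opposite and the solution is then fragile. The authors therefore turn to neurons with uncorrelated weights, which they analyse for the ball. Second, finitely many neurons separate a point from a compact set even in infinite dimension, but no bound on their number is given. This leaves a quantitative question. {\it How many neurons are needed to separate a point from arbitrary data robustly?}

For the worst point the answer is discouraging. To separate a ball of radius $r$ at the origin from $M$ orthonormal vectors, one needs more than $r^2M$ neurons in the first layer. This obstruction is known from the study of robust memorization \cite{KMY}. Random projection does not avoid it. The robust Johnson--Lindenstrauss lemma of Egosi, Yehudai and Shamir \cite{EYS} guarantees, with $k$ neurons in $\Real^n$, a radius of order $\sqrt{k/n}\,M^{-2/k}$ times the separation of the data. For a fixed relative radius this needs $k$ proportional to $n$, and $n$ may be as large as $M$.

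We show that {\it in every data set, such difficult points are rare}. Let $M$ points in the unit ball be at mutual distances at least $\delta$, and fix $\delta\le1/2$ and $r$. For the least favourable data set, the average number of neurons needed to isolate a point with radius $r$ is
\[
\begin{cases}
\exp\big((\ln M)^{1/2+o(1)}\big), & 0<r<\delta/\sqrt2,\\
\Theta(M), & \delta/\sqrt2<r<\delta .
\end{cases}
\]
The first bound holds for a simple learning rule: whenever the corrector fires on a correct example, add one neuron orthogonal to the previous ones.

The proof studies the graph that joins each point to its false alarms. We reweight this graph so that its random walk becomes hypercontractive, in the spirit of the extraction of expanders by Koml\'os and Szemer\'edi \cite{KS}. A hypercontractive walk has few large eigenvalues. This step adapts the argument of Diaconis and Saloff-Coste \cite{DSC} and is related to the threshold-rank bound of Arora, Barak and Steurer \cite{ABS}. Few large eigenvalues then force the false alarms to have a substantial low-dimensional component, which the rule excludes. The lower bound uses Reed--Muller codes and was suggested by their role in the short code graphs of \cite{BGHMRS}.

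Section \ref{sec:problem} defines the corrector, and Section \ref{sec:main} contains the separation theorems. Their scope is discussed in Section \ref{sec:discussion}. The examples of Section \ref{sec:examples} prove the lower bounds, and Section \ref{sec:conclusion} lists the remaining questions.

\section*{Notation}

\begin{itemize}
\item $H$ is a real separable Hilbert space, of finite or infinite dimension;
\item $B(x,r)$ is the closed ball with centre $x$ and radius $r$, and $\Ball=B(0,1)$;
\item $P_W$ is the orthogonal projection onto a subspace $W$;
\item a set is {\it $\delta$-separated} if its distinct points are at distance at least $\delta$;
\item $|A|$ is the number of elements of a finite set $A$;
\item $\Data\subset\Ball$ is a data set with at most $M$ points.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

States of the legacy system are points of $\Ball$. We are given a set $\Data$ of recorded states and one state $x$ labelled as an error. We use the following notion from \cite{GBRT}.

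\begin{defn}\label{def:sep}
A set $X\subset H$ is $k$-neuron separable from $Y\subset H$ if some Boolean function of $k$ predicates, each of the form $\langle w,z\rangle>t$ or $\langle w,z\rangle\ge t$, is true for all $z\in X$ and false for all $z\in Y$.
\end{defn}

Fix a radius $r>0$. We require that
\begin{enumerate}
\item the corrector fires on all of $B(x,r)$, so that it recognises perturbed repetitions of the error;
\item it is silent on $\Data\setminus B(x,r)$;
\item its neurons have orthogonal weights;
\item each weight is computed from one example and is never revised;
\item the number of neurons is small, regardless of the dimension and of the distribution of the data.
\end{enumerate}

Orthonormal weights $w_1,\dots,w_k$ spanning a subspace $W$ define the corrector that fires at $z$ when
\begin{equation}\label{eq:corrector}
\|P_W(z-x)\|^2=\sum_{i=1}^k\langle w_i,z-x\rangle^2\le r^2 .
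\end{equation}
Section \ref{sec:perceptrons} converts it into a network of the kind allowed by Definition \ref{def:sep}. We call $y$ a {\it false alarm} if the corrector fires at $y$ although $\|y-x\|>r$.

\medskip
\noindent{\bf Learning rule.} Start with $W=\{0\}$ and inspect examples one at a time. At a false alarm $y$, append the weight
\begin{equation}\label{eq:rule}
w=\frac{(y-x)-P_W(y-x)}{\|(y-x)-P_W(y-x)\|}.
\end{equation}

This is a Gram--Schmidt step. The denominator is positive because $\|y-x\|>r\ge\|P_W(y-x)\|$. Each step shrinks the firing region and puts $y-x$ into $W$, so $y$ is never a false alarm again. After one pass through $\Data$,
\begin{equation}\label{eq:done}
\|P_W(y-x)\|>r\quad\mbox{for all } y\in\Data\setminus B(x,r).
\end{equation}
Requirements 1--4 are therefore met. Requirement 5 concerns the following quantity.

\begin{defn}
For $x\in\Ball$, let $k(x)=k(x;\Data,r)$ be the largest number of neurons created by rule (\ref{eq:rule}), over all orders of presentation of $\Data$.
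\end{defn}

Clearly $k(x)\le\min(M,\dim H)$.

\section{Mathematical Background}\label{sec:main}

\subsection{Separation of typical points by uncorrelated neurons}

In this subsection and the next we assume that
\begin{equation}\label{eq:range}
0<\delta\le1,\qquad 0<\theta<1,\qquad r^2\le(1-\theta)\frac{\delta^2}{2},
\end{equation}
and we put
\begin{equation}\label{eq:K}
\begin{split}
&L=\ln\frac{16}{\theta\delta^2},\qquad h=\ln M,\qquad \ell=1+\ln\max\Big(1,\frac hL\Big),\\
&K=\exp\big(3\sqrt{Lh\ell}+10L\big).
\end{split}
\end{equation}
For fixed $\delta$ and $\theta$ we have $K=\exp(O(\sqrt{\ln M\,\ln\ln M}))$. More generally, $K=M^{o(1)}$ whenever $1/(\theta\delta)=M^{o(1)}$.

\begin{thm}\label{thm:main}
Let $\Data$ and $A$ be subsets of $\Ball$ with at most $M$ points each, and let $A$ be $\delta$-separated. Then for every integer $m\ge1$
\begin{equation}\label{eq:tail}
|\{x\in A:\ k(x)\ge m\}|\le\frac{KM}{m}.
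\end{equation}
Consequently,
\begin{equation}\label{eq:mean}
\frac1M\sum_{x\in A}k(x)\le K(1+\ln M).
\end{equation}
\end{thm}

The sets $A$ and $\Data$ may coincide, and $\Data$ need not be separated.

\medskip
\noindent{\it Proof of Theorem \ref{thm:main}.} We use three lemmas. Let $(X,V)$ be a pair of random variables with finitely many values. Write $Q(x,v)$, $Q(x)$, $Q(v)$, $Q(v|x)$, $Q(x|v)$ for its joint, marginal and conditional probabilities, discarding values of probability zero. Define
\[
(T\beta)(x)=\E[\beta(V)\,|\,X=x],\qquad (T^*\alpha)(v)=\E[\alpha(X)\,|\,V=v].
\]
Norms $\|\cdot\|_s$ of functions are taken with respect to the law of $X$ or of $V$. The operator $S=TT^*$ is self-adjoint and positive semidefinite, and it fixes the constants. For $0<\sigma<1$, let $D(\sigma)\ge1$ be the number of its eigenvalues that are at least $\sigma^2$, counted with multiplicity.

The first lemma finds, in a bipartite graph, a random edge that is well spread at both ends and for which $D(\sigma)$ is small.

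\begin{lem}\label{lem:graph}
Consider a bipartite graph with nonempty finite parts $A$ and $R$. Suppose that all degrees in $A$ equal $m\ge1$ and all degrees in $R$ are at most $m$. For every $0<\eta<1$ there is a random edge $(X,V)\in A\times R$ such that
\begin{equation}\label{eq:spread}
\max\{\E\,Q(V|X),\ \E\,Q(X|V)\}\le\kappa:=\frac{|R|\,(|A||R|)^{\eta}}{m|A|},
\end{equation}
and, for all $0<\sigma<1$ and all integers $j\ge1$,
\begin{equation}\label{eq:rank}
D(\sigma)\le\sigma^{-4j}\exp\big(e^{-4\eta j}\ln|A|\big).
\end{equation}
\end{lem}

\noindent{\it Proof of Lemma \ref{lem:graph}.} Put $p=2/(1+\eta)\in(1,2)$, write $x\sim v$ for adjacency, and let
\[
\Lambda=\max\Big\{\sum_{x\sim v}a(x)b(v):\ a,b\ge0,\ \sum_x a(x)^p=\sum_v b(v)^p=1\Big\}.
\]
Constant functions give $\Lambda\ge m|A|(|A||R|)^{-(1+\eta)/2}$, that is, $m/\Lambda^2\le\kappa$.

Take maximizers $a,b$ and set $Q(x,v)=a(x)b(v)/\Lambda$ on the edges. Since $a$ is optimal for this $b$, the equality case of H\"older's inequality gives $\sum_{v:\,x\sim v}b(v)=\Lambda a(x)^{p-1}$. The same holds with the two sides exchanged. Hence
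\[
Q(x)=a(x)^p,\qquad Q(v)=b(v)^p .
\]
Since $a,b\le1$, on every edge of positive probability
\[
Q(v|x)\,Q(x|v)=\Lambda^{-2}\big(a(x)b(v)\big)^{2-p}\le\Lambda^{-2}.
\]
Therefore
\[
\E\,Q(V|X)=\sum_vQ(v)\sum_{x:\,x\sim v}Q(x|v)\,Q(v|x)\le\frac m{\Lambda^2}\le\kappa .
\]
The symmetric computation bounds $\E\,Q(X|V)$. This proves (\ref{eq:spread}).

Next, apply the definition of $\Lambda$ to the functions $a|\alpha|$ and $b|\beta|$. This gives
\[
\E[\alpha(X)\beta(V)]\le\|\alpha\|_p\|\beta\|_p
\]
for all real functions $\alpha,\beta$. By duality, $\|T\beta\|_{p\rho}\le\|\beta\|_p$, where
\[
\rho=\frac1{p-1}=\frac{1+\eta}{1-\eta}\ge e^{2\eta}.
\]
For $s\ge p$, Jensen's inequality gives $|T\beta|^{s/p}\le T(|\beta|^{s/p})$, and so $\|T\beta\|_{s\rho}\le\|\beta\|_s$. The same is true of $T^*$. Starting from $s=2$ and iterating, we obtain
\begin{equation}\label{eq:hyper}
\|S^j\psi\|_q\le\|\psi\|_2,\qquad q=2\rho^{2j}\ge2e^{4\eta j}.
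\end{equation}

Let $D=D(\sigma)$, and let $\varphi_1,\dots,\varphi_D$ be orthonormal eigenfunctions of $S$ with eigenvalues at least $\sigma^2$. A function $\varphi$ in their span with $\|\varphi\|_2=1$ equals $S^j\psi$ for some $\psi$ with $\|\psi\|_2\le\sigma^{-2j}$. By (\ref{eq:hyper}),
\[
Q(x)^{1/q}|\varphi(x)|\le\|\varphi\|_q\le\sigma^{-2j}.
\]
Maximizing over $\varphi$ for fixed $x$ gives $\sum_i\varphi_i(x)^2\le\sigma^{-4j}Q(x)^{-2/q}$. Taking expectations and using concavity,
\[
D\le\sigma^{-4j}\sum_xQ(x)^{1-2/q}\le\sigma^{-4j}|A|^{2/q}.
\]
This proves (\ref{eq:rank}). $\square$

\medskip
The second lemma turns this spectral information into geometry. It is the source of the constant $1/\sqrt2$.

\begin{lem}\label{lem:geometry}
Let $X$ take values in a $\delta$-separated subset of $\Ball$, let $Y\in\Ball$ be a function of $V$, and let $\E\,Q(X|V)\le\kappa$. Then there is a subspace $U$ of dimension at most $D(\sigma)$ such that the subspaces $U_x=U+\mathrm{span}\{x\}$ satisfy
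\begin{equation}\label{eq:lower}
\E\|P_{U_X}(Y-X)\|^2\ge(1-\kappa)\frac{\delta^2}2-2\sigma .
\end{equation}
\end{lem}

\noindent{\it Proof of Lemma \ref{lem:geometry}.} Take $\varphi_1,\dots,\varphi_D$ as above. Let $U$ be the span of the vectors $\E[\varphi_i(X)X]$, and put $u(x)=x-P_Ux$. Then $\E[\varphi_i(X)u(X)]=0$ for every $i$. Thus each coordinate $f$ of $u$ in an orthonormal basis of $H$ is orthogonal to all the $\varphi_i$, and
\[
\|T^*f\|_2^2=\E[f(X)\,(Sf)(X)]\le\sigma^2\|f\|_2^2 .
\]
Summing over coordinates gives $\E\|\E[u(X)|V]\|^2\le\sigma^2$. Since $Y$ is a function of $V$ and $\|Y\|\le1$,
\begin{equation}\label{eq:corr}
\E\langle u(X),Y\rangle=\E\big\langle\E[u(X)|V],\,Y\big\rangle\le\sigma .
\end{equation}

The space $U_x$ is the orthogonal sum of $U$ and $\mathrm{span}\{u(x)\}$. If $z'$ is the projection of $y-x$ onto the second summand, then $\|z'+u(x)\|^2\ge0$ and $\langle u(x),x\rangle=\|u(x)\|^2$ give
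\[
\|z'\|^2\ge-2\langle u(x),y-x\rangle-\|u(x)\|^2=\|u(x)\|^2-2\langle u(x),y\rangle .
\]
Together with (\ref{eq:corr}), this yields
\begin{equation}\label{eq:split}
\E\|P_{U_X}(Y-X)\|^2\ge\E\|P_U(Y-X)\|^2+\E\|u(X)\|^2-2\sigma .
\end{equation}

Let $X'$ be a conditionally independent copy of $X$ given $V$. The conditional mean minimizes the mean square error among functions of $V$. Hence
\[
\begin{split}
\E\|P_U(Y-X)\|^2&\ge\E\|P_UX-\E[P_UX|V]\|^2=\tfrac12\,\E\|P_U(X-X')\|^2,\\
\E\|u(X)\|^2&\ge\E\|u(X)-\E[u(X)|V]\|^2=\tfrac12\,\E\|u(X)-u(X')\|^2 .
\end{split}
\]
The right-hand sides add up to $\frac12\E\|X-X'\|^2$. This is at least $(1-\kappa)\delta^2/2$, because $\Prob(X=X')=\E\,Q(X|V)\le\kappa$. Substitution into (\ref{eq:split}) proves (\ref{eq:lower}). $\square$

\medskip
We now build the graph. For (\ref{eq:tail}) we may assume that $A$ is nonempty and that $k(x)\ge m$ for all $x\in A$. We have to show that $m|A|\le KM$. If $h<L$, this follows from $m\le M\le K$. So assume $h\ge L$.

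For each $x\in A$ fix an order of presentation with at least $m$ false alarms, and let $y_1,\dots,y_m$ be the first $m$ of them. These points are distinct. By (\ref{eq:rule}),
\begin{equation}\label{eq:petals}
y_i-x=s_i+c_iw_i,\qquad\|s_i\|\le r,\quad0<c_i\le2,
\end{equation}
where $w_1,\dots,w_m$ are orthonormal and $s_i$ is the projection of $y_i-x$ onto the span of $w_1,\dots,w_{i-1}$.

Form a bipartite graph between $A$ and a separate copy of $\Data$ by joining each $x$ to its $y_1,\dots,y_m$. Replace each $y\in\Data$ of degree $d(y)$ by $\lceil d(y)/m\rceil$ vertices, and divide its edges among them so that each receives at most $m$. The set $R$ of these vertices satisfies $|R|\le|A|+M\le2M$.

Apply Lemma \ref{lem:graph}, with $\eta$ to be chosen below. It gives a random edge $(X,V)$ with
\begin{equation}\label{eq:kappa}
\kappa\le\frac{2M\,(2M^2)^\eta}{m|A|}.
\end{equation}
Let $Y\in\Data$ be the point from which $V$ was obtained.

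\begin{lem}\label{lem:petals}
For any subspaces $U_x$, $x\in A$, of dimension at most $d$,
\begin{equation}\label{eq:upper}
\big(\E\|P_{U_X}(Y-X)\|^2\big)^{1/2}\le r+2(\kappa d)^{1/4}.
\end{equation}
\end{lem}

\noindent{\it Proof of Lemma \ref{lem:petals}.} Fix $x$, write $P=P_{U_x}$, and let $v_i$ be the neighbour of $x$ that corresponds to $y_i$. Orthonormality gives
\[
\sum_i\|Pw_i\|^4\le\sum_i\|Pw_i\|^2\le d.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_iQ(v_i|x)\,\|P(c_iw_i)\|^2\le4\sqrt d\,\Big(\sum_iQ(v_i|x)^2\Big)^{1/2}.
\]
By Jensen's inequality and (\ref{eq:spread}), the average of the right-hand side over $x$ is at most $4\sqrt{\kappa d}$. Now (\ref{eq:upper}) follows from (\ref{eq:petals}) and the triangle inequality in $L^2$. $\square$

\medskip
To finish the proof of the theorem, put $\sigma=\theta\delta^2/16=e^{-L}$ and $D=D(\sigma)$. We claim that
\begin{equation}\label{eq:claim}
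\kappa(D+1)>(\theta\delta/32)^4 .
\end{equation}
Suppose not. Then $\kappa\le\theta/32$, and the subspaces of Lemma \ref{lem:geometry} satisfy
\[
\E\|P_{U_X}(Y-X)\|^2\ge\frac{\delta^2}2-\frac{\theta\delta^2}{64}-\frac{\theta\delta^2}8>\frac{\delta^2}2-\frac{\theta\delta^2}4 .
\]
By Lemma \ref{lem:petals} with $d=D+1$ and by (\ref{eq:range}), the same expectation is at most
\[
\Big(r+\frac{\theta\delta}{16}\Big)^2\le\frac{\delta^2}2-\frac{\theta\delta^2}2+\frac{\theta\delta^2}8+\frac{\theta\delta^2}{256}<\frac{\delta^2}2-\frac{\theta\delta^2}3 .
\]
This contradiction proves (\ref{eq:claim}).

Since $\delta\le1$ and $\sigma\le1/16$, we have $(\theta\delta/32)^4\ge(\sigma/2)^4\ge e^{-5L}$. Combining (\ref{eq:claim}), (\ref{eq:kappa}), (\ref{eq:rank}) and $D+1\le2D$ gives
\[
\ln\frac{m|A|}M\le(2+\eta)\ln2+2\eta h+4jL+e^{-4\eta j}h+5L .
\]
Choose
\[
\eta=\frac12\sqrt{\frac{L\ell}h},\qquad j=\Big\lceil\frac\ell{4\eta}\Big\rceil .
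\]
Here $\eta\le1/2$, because $\ell=1+\ln(h/L)\le h/L$. With these values,
\[
2\eta h=\sqrt{Lh\ell},\qquad4jL\le2\sqrt{Lh\ell}+4L,\qquad e^{-4\eta j}h\le e^{-\ell}h=L/e .
\]
Also $(2+\eta)\ln2\le5L/8$, because $L\ge\ln16$. As $5/8+1/e<1$, we obtain $m|A|\le KM$. This proves (\ref{eq:tail}). Summing it over $m=1,\dots,M$ gives (\ref{eq:mean}). $\square$

\subsection{Separation of a random error from an arbitrary sample}

Theorem \ref{thm:main} involves no probability. It yields a stochastic separation theorem in which the error only has to avoid concentrating in a small ball.

\begin{thm}\label{thm:stochastic}
Let $x$ be a random point of $\Ball$ such that
\begin{equation}\label{eq:smallball}
\Prob(\|x-z\|<\delta)\le1/M\quad\mbox{for every }z\in\Ball .
\end{equation}
Let $\Data=\{y_1,\dots,y_M\}\subset\Ball$ be a sample with an arbitrary joint distribution, independent of $x$. Then for every integer $m\ge1$
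\[
\Prob(k(x)\ge m)\le K/m,\qquad\mbox{and}\qquad\E\,k(x)\le K(1+\ln M).
\]
If the $y_i$ are i.i.d., with any distribution on $\Ball$, then the corrector obtained in one pass fires on a fresh point from that distribution with probability at most
\begin{equation}\label{eq:fresh}
\frac{1+K(1+\ln M)}M .
\end{equation}
This probability is taken over the error, the sample and the fresh point.
\end{thm}

\noindent{\it Proof.} Condition on the sample. We may assume that $m>K$. Let $Z$ be the Borel set of $z\in\Ball$ with $k(z)\ge m$. It has no $\delta$-separated subset of $M$ points, since (\ref{eq:tail}) would then give $M\le KM/m<M$. So (\ref{eq:tail}) applies to every $\delta$-separated subset of $Z$, and each has at most $KM/m$ points. The open balls of radius $\delta$ around a maximal such subset cover $Z$. By (\ref{eq:smallball}), $\Prob(x\in Z)\le K/m$. Summing over $m\le M$ bounds the expectation.

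In the i.i.d.\ case let $y_{M+1}$ be the fresh point, and let $f_i$ be the probability that $y_i$ is a false alarm when it is presented. The firing region only shrinks, and $y_i$ is independent of the past. Hence $f_1\ge\dots\ge f_{M+1}$, and
\[
Mf_{M+1}\le f_1+\dots+f_M\le\E\,k(x).
\]
If the corrector fires at $y_{M+1}$ without a false alarm, then $\|y_{M+1}-x\|\le r<\delta$. By (\ref{eq:smallball}) this has probability at most $1/M$. $\square$

\begin{rem}\normalfont
The error may also belong to the sample. Take $M$ random points of $\Ball$ with any joint distribution, and let $x$ be one of them, chosen uniformly. The points with no other sample point at distance less than $\delta$ form a $\delta$-separated set. By Theorem \ref{thm:main}, the probability that $x$ is such a point and has $k(x)\ge m$ is at most $K/m$.
\end{rem}

\subsection{Separation by small perceptron networks}\label{sec:perceptrons}

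The next proposition shows that the dimension of $W$ in (\ref{eq:done}) governs the size of other robust correctors too.

\begin{prop}\label{prop:networks}
Let $Y\subset H$ be a set of at most $M$ points. Suppose that a subspace $W$ of dimension $k\ge1$ satisfies
\begin{equation}\label{eq:proj}
\|P_W(y-x)\|>r\quad\mbox{for all }y\in Y .
\end{equation}
\begin{enumerate}
\item[(a)] For $0<r'<r$, the ball $B(x,r')$ is $N$-neuron separable from $Y$ with $N\le C_0kr/(r-r')$, where $C_0$ is an absolute constant.
\item[(b)] The ball $B(x,r/(2\sqrt k))$ is separated from $Y$ by a conjunction of at most $1+11\ln M$ linear inequalities.
\end{enumerate}
Conversely, suppose that a classifier accepts $B(x,r)$, rejects $Y$, and depends on its input $z$ only through $\langle g_1,z\rangle,\dots,\langle g_k,z\rangle$. Then (\ref{eq:proj}) holds for $W=\mathrm{span}\{g_1,\dots,g_k\}$.
\end{prop}

\noindent{\it Proof.} (a) For $u,v\in W$ consider the set
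\[
G(u,v)=\{g\in W:\ |\langle g,u\rangle|\le2\|u\|,\ \langle g,v\rangle\ge\|v\|/2\}.
\]
Its standard Gaussian measure exceeds $0.30-0.05=1/4$. These sets are intersections of at most three half-spaces, so their family has VC dimension $O(k)$. By the $\varepsilon$-net theorem \cite{HW}, in a family of VC dimension $d$ all members of probability greater than $1/4$ can be met by $O(d)$ points. Hence there are $O(k)$ vectors $g_i\in W$ such that each $G(u,v)$ contains one of them.

Put $\tau=(r-r')/2$ and $J=\lfloor2r'/\tau\rfloor+1$. Use the predicates $\langle g_i,z-x\rangle\ge j\tau$ for all $i$ and all integers $|j|\le J$. Their number is $O(kr/(r-r'))$. Accept exactly those patterns of truth values that occur on $B(x,r')$.

Suppose that $y\in Y$ has the same pattern as some $z\in B(x,r')$. Put $u=P_W(z-x)$ and $v=P_W(y-z)$, so that $\|u\|\le r'$ and $\|v\|>r-r'$. Take $g_i\in G(u,v)$. Since $|\langle g_i,z-x\rangle|<J\tau$, the numbers $\langle g_i,z-x\rangle$ and $\langle g_i,y-x\rangle$ lie in one interval of length $\tau$. But their difference is $\langle g_i,v\rangle>\tau$, a contradiction.

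(b) Let $g=k^{-1/2}\sum_i\pm w_i$, where the $w_i$ form an orthonormal basis of $W$ and the signs are independent and uniform. Then $\|g\|=1$. For $y\in Y$ the variable $\xi=\langle g,y-x\rangle$ is symmetric, with $\E\xi^2>r^2/k$ and $\E\xi^4\le3(\E\xi^2)^2$. The Paley--Zygmund inequality gives
\[
\Prob\big(\xi>r/(2\sqrt k)\big)\ge3/32 .
\]
Take $N=\lfloor11\ln M\rfloor+1$ independent copies of $g$. Since $Me^{-3N/32}<1$, with positive probability every $y\in Y$ violates one of the inequalities $\langle g,z-x\rangle\le r/(2\sqrt k)$. All of them hold on the ball.

For the converse, the classifier gives the same answer at $y$ and at $x+P_W(y-x)$. If (\ref{eq:proj}) failed at $y$, the latter point would lie in $B(x,r)$. $\square$

\medskip
Let $\Data$ be $\delta$-separated, $x\in\Data$ and $r<\delta$. Denote by $N(x,r)$ the least $N$ for which $B(x,r)$ is $N$-neuron separable from $\Data\setminus\{x\}$. Put
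\[
F(M,\delta,r)=\sup_{\Data}\ \frac1{|\Data|}\sum_{x\in\Data}N(x,r).
\]
The supremum is over all nonempty $\delta$-separated sets of at most $M$ points in the unit ball, in any dimension.

\begin{thm}\label{thm:threshold}
Let $0<\delta\le1/2$ and $M\ge2\delta^{-3}$. If $0<r<\delta/\sqrt2$, then
\begin{equation}\label{eq:below}
\frac{r^2\delta^3}2\,e^{\sqrt{\ln(M/2)\ln(1/\delta)}}\ \le\ F(M,\delta,r)\ \le\ e^{C\sqrt{\ln M\,\ln(1/\delta)\,\ln\ln M}},
\end{equation}
where $C$ depends only on $r/\delta$. If $\delta/\sqrt2<r<\delta$, then
\begin{equation}\label{eq:above}
\Big(\frac{\sqrt2\,r}\delta-1\Big)^2(M-1)\ \le\ F(M,\delta,r)\ \le\ M-1 .
\end{equation}
Both lower bounds hold also for the mean width of the first layer of a network with arbitrary activations and arbitrary further layers.
\end{thm}

\noindent{\it Proof.} Let $r<\delta/\sqrt2$. Put $r_1=(r+\delta/\sqrt2)/2$ and $\theta=1-2r_1^2/\delta^2$. Apply Theorem \ref{thm:main} with radius $r_1$, with $A=\Data$, and with $|\Data|$ in place of $M$. Since $K$ increases with $M$, relations (\ref{eq:mean}), (\ref{eq:done}) and Proposition \ref{prop:networks}(a) give
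\[
F(M,\delta,r)\le\frac{C_0r_1}{r_1-r}\,K(1+\ln M).
\]
Here $L$ is at most a multiple of $\ln(1/\delta)$, with a factor depending only on $r/\delta$. Moreover $\ln(1/\delta)\le\ln M$, and $\ell\le2\ln\ln M$ because $M\ge16$. The upper bound in (\ref{eq:below}) follows.

For the upper bound in (\ref{eq:above}), use one half-space for each of the other points. The lower bounds are proved in Sections \ref{sec:simplex} and \ref{sec:code}. $\square$

\medskip
The number of neurons becomes logarithmic if the radius is allowed to decrease by a factor $M^{o(1)}$.

\begin{cor}\label{cor:log}
Assume (\ref{eq:range}), let $0<\varepsilon<1$, and let $\Data\subset\Ball$ be a $\delta$-separated set of $M\ge2$ points. For all but at most $\varepsilon M$ points $x\in\Data$, a conjunction of at most $1+11\ln M$ perceptrons separates the ball $B(x,\frac r2\sqrt{\varepsilon/K})$ from $\Data\setminus\{x\}$.
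\end{cor}

\noindent{\it Proof.} Apply (\ref{eq:tail}) with $m=\lceil K/\varepsilon\rceil$, and then Proposition \ref{prop:networks}(b). $\square$

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with one-neuron theorems}

For the regular distributions of \cite{GBRT,GGT21,GGMT26} a single neuron suffices, and our results do not improve those estimates. They address the data that those estimates leave out, such as strongly dependent samples or concentric clouds, in which many points are not extreme. Since $k(x)\le n$ in $\Real^n$, they are informative when $n$ is large compared with $K$. This includes every regime $n\ge M^c$ with fixed $c>0$ and large $M$. It also includes infinite-dimensional kernel spaces, where rule (\ref{eq:rule}) can be run with inner products alone.

A hypothesis like (\ref{eq:smallball}) is necessary. Any corrector of radius $r$ fires on a fresh point $y$ with probability at least $\Prob(\|x-y\|\le r)$. Theorem \ref{thm:stochastic} says that if balls of radius slightly above $\sqrt2\,r$ have probability at most $1/M$, then $M^{o(1)}$ neurons bring the firing probability down to $M^{-1+o(1)}$.

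\subsection{Many errors and perturbed data}

Any collection of errors in a $\delta$-separated data set can be handled by the disjunction of their correctors. For fixed $\delta$ and $\theta$, (\ref{eq:mean}) shows that this takes $M^{1+o(1)}$ neurons in total, even if every point receives its own corrector.

Robustness can also be shared between the error and the correct examples. After (\ref{eq:done}) is reached, replace $r$ by $r/2$ in (\ref{eq:corrector}). The corrector then fires on $B(x,r/2)$ and is silent on $B(y,r/2)$ for each $y\in\Data\setminus B(x,r)$.

\subsection{Accuracy of the estimates}

The exponents in (\ref{eq:below}) differ by a factor of order $\sqrt{\ln\ln M}$, and we have not closed this gap. The factor comes from the number of iterations in (\ref{eq:hyper}). The constants in (\ref{eq:K}) have not been optimized. They are too large to give useful numerical guarantees at practical sample sizes.

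\section{Examples}\label{sec:examples}

Suppose that a network with $k$ first-layer neurons separates $B(x,r)$ from $\Data\setminus\{x\}$. By the converse part of Proposition \ref{prop:networks}, there is a subspace $W$ of dimension at most $k$ such that
\begin{equation}\label{eq:test}
r^2<\E\|P_W(y-x)\|^2
\end{equation}
for every random point $y$ of $\Data\setminus\{x\}$. We apply this to three data sets, with $0<r<\delta\le1/2$. The letter $e$ with distinct indices denotes orthonormal vectors.

\subsection{Stars: exceptional points exist}

Take $\lfloor M/(m+1)\rfloor$ centres $e_i/2$, and give each centre $m$ leaves $e_i/2+\delta e_{ij}$, $j=1,\dots,m$. These points form a $\delta$-separated subset of $\Ball$. If $x$ is a centre and its leaves are presented first, each leaf is a false alarm. Thus $k(x)\ge m$, and the rate $M/m$ in (\ref{eq:tail}) cannot be improved.

With $y$ a uniformly chosen leaf of $x$, (\ref{eq:test}) gives $k>(r/\delta)^2m$. For $m=M-1$ this is the obstruction mentioned in the Introduction.

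\subsection{The simplex: the threshold is sharp}\label{sec:simplex}

Let $\Data=\{\delta e_i/\sqrt2:\ i=1,\dots,M\}$ and $x=\delta e_1/\sqrt2$. Let $y$ be uniform on the other points. Since $\sum_i\|P_We_i\|^2\le k$, (\ref{eq:test}) and the triangle inequality in $L^2$ give
\[
r<\frac\delta{\sqrt2}\Big(1+\sqrt{\frac k{M-1}}\,\Big).
\]
If $r>\delta/\sqrt2$, then $k>(\sqrt2\,r/\delta-1)^2(M-1)$. By symmetry this holds at every point, which proves the lower bound in (\ref{eq:above}).

\subsection{Two concentric codes: the power of $\ln M$ is sharp}\label{sec:code}

Let $q=2^t$ be the largest power of two not exceeding $1/\delta$. Let $\chi(a)=(-1)^{\mathrm{Tr}\,a}$, where $\mathrm{Tr}:\Field_q\to\Field_2$ is the trace. To each polynomial $f$ of degree at most two in $n\ge1$ variables over $\Field_q$ assign the unit vector
\[
v_f=q^{-n/2}\big(\chi(f(u))\big)_{u\in\Field_q^n}\in\Real^{q^n}.
\]
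Let $\mathcal C$ be the set of these vectors, and let $\Data=\mathcal C\cup q^{-1}\mathcal C$. Then
\[
|\Data|=2|\mathcal C|\le2q^{(n+1)(n+2)/2}.
\]

The function $\mathrm{Tr}\,f$ is a polynomial of degree at most two on $\Field_2^{tn}$. Two distinct functions of this kind differ on at least a quarter of their arguments; this is the minimum distance of the second-order Reed--Muller code \cite{MS}. Hence $\mathcal C$ is $1$-separated and $q^{-1}\mathcal C$ is $q^{-1}$-separated. The two parts are at distance at least $1-1/q\ge1/q$ from each other. So $\Data$ is $\delta$-separated.

Fix an inner point $x=v_f/q$. Let $y=v_{f+l_1l_2}$, where $l_1,l_2$ are independent uniformly random affine functions $\Field_q^n\to\Field_q$. The coordinate of $y-x$ at $u$ is
\[
q^{-n/2}\,\chi(f(u))\,\big(\chi(l_1(u)l_2(u))-1/q\big).
\]
For independent uniform $a,b\in\Field_q$ we have $\E\chi(ab)=\Prob(a=0)=1/q$. The values of a random affine function at two distinct points are independent and uniform. Therefore the coordinates of $y-x$ have mean zero, are pairwise independent, and have variance at most $q^{-n}$. It follows that $\E\|P_W(y-x)\|^2\le kq^{-n}$, and (\ref{eq:test}) gives
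\begin{equation}\label{eq:code}
k>r^2q^n
\end{equation}
for half of the points of $\Data$.

Given $M\ge2\delta^{-3}\ge2q^3$, take the largest $n\ge1$ with $2q^{(n+1)(n+2)/2}\le M$. Then $(n+3)^2\ln q>2\ln(M/2)$. Since $q\le1/\delta<2q\le q^2$,
\[
q^n\ge q^{-3}e^{\sqrt{2\ln(M/2)\ln q}}\ge\delta^3e^{\sqrt{\ln(M/2)\ln(1/\delta)}}.
\]
Together with (\ref{eq:code}) this proves the lower bound in (\ref{eq:below}), and completes the proof of Theorem \ref{thm:threshold}.

Inequality (\ref{eq:code}) holds for every radius. For fixed $\delta$, it shows that $O(\ln M)$ neurons can isolate the inner points only with radius $\exp(-\Omega(\sqrt{\ln M}))$. Thus the radius in Corollary \ref{cor:log} is optimal up to the same factor $\sqrt{\ln\ln M}$ in the exponent.

\section{Conclusion}\label{sec:conclusion}

Robust correction of a typical error requires neither a regular distribution nor independent data. In any bounded $\delta$-separated set of $M$ points, almost every point can be isolated with any fixed radius $r<\delta/\sqrt2$ by $M^{o(1)}$ neurons with orthonormal weights. Each weight is computed from one false alarm. In the worst case the average number of neurons is $\exp((\ln M)^{1/2+o(1)})$, and beyond $\delta/\sqrt2$ it becomes linear in $M$.

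Three questions remain open:
\begin{itemize}
\item Can the factor $\ln\ln M$ be removed from (\ref{eq:below})?
\item How does $F(M,\delta,r)$ grow at the critical radius $r=\delta/\sqrt2$?
\item Which norms other than the Euclidean one admit a subpolynomial bound?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABS} S.~Arora, B.~Barak, and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{Journal of the ACM}, 62(5), Article 42, 2015.

\bibitem{BGHMRS} B.~Barak, P.~Gopalan, J.~H{\aa}stad, R.~Meka, P.~Raghavendra, and D.~Steurer. Making the long code shorter. \emph{SIAM Journal on Computing}, 44(5):1287--1324, 2015.

\bibitem{BF} I.~B\'ar\'any and Z.~F\"uredi. On the shape of the convex hull of random points. \emph{Probability Theory and Related Fields}, 77:231--240, 1988.

\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. \emph{Annals of Applied Probability}, 6(3):695--750, 1996.

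\bibitem{EYS} A.~Egosi, G.~Yehudai, and O.~Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.

\bibitem{GBRT} A.~N. Gorban, R.~Burton, I.~Romanenko, and I.~Yu. Tyukin. One-trial correction of legacy AI systems and stochastic separation theorems. arXiv:1610.00494, 2016.

\bibitem{GGGMT} A.~N. Gorban, A.~Golubkov, B.~Grechuk, E.~M. Mirkes, and I.~Y. Tyukin. Correction of AI systems by linear discriminants: Probabilistic foundations. \emph{Information Sciences}, 466:303--322, 2018.

\bibitem{GGMST} A.~N. Gorban, B.~Grechuk, E.~M. Mirkes, S.~V. Stasenko, and I.~Y. Tyukin. High-dimensional separability for one- and few-shot learning. arXiv:2106.15416, 2021.

\bibitem{GT17} A.~N. Gorban and I.~Y. Tyukin. Stochastic separation theorems. \emph{Neural Networks}, 94:255--259, 2017.

\bibitem{GGMT26} B.~Grechuk, A.~N. Gorban, E.~Mirkes, and I.~Y. Tyukin. One-shot separation theorems. arXiv:2612.31976, 2026.

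\bibitem{GGT21} B.~Grechuk, A.~N. Gorban, and I.~Y. Tyukin. General stochastic separation theorems with optimal bounds. \emph{Neural Networks}, 138:33--56, 2021.

\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete and Computational Geometry}, 2:127--151, 1987.

\bibitem{KMY} Y.~Kim, C.~Moon, and C.~Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. In \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem{KS} J.~Koml\'os and E.~Szemer\'edi. Topological cliques in graphs II. \emph{Combinatorics, Probability and Computing}, 5:79--90, 1996.

\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\end{thebibliography}

\end{document}
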